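# On the Gap between Local Polynomial Regression Estimators with Adaptive and Nonstochastic Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a stochastic bandwidth ratio consistent if its ratio to some nonstochastic sequence tends to one in probability. The local polynomial estimators of order $p$ built from the two bandwidths are then asymptotically equivalent once each is centered at its own smoothed regression function (Martins-Filho and Saraiva, 2012). We ask whether the centering can be removed when the bandwidth adapts to unknown smoothness. We consider estimation at a point, symmetric Lipschitz kernels with compact support, bandwidths in $[n^{\zeta-1},n^{-\zeta}]$ and Hölder exponents $\zeta\le\beta<p+1$.

In IID Gaussian regression, suppose that at every function in a Hölder ball an estimator is equivalent to a local polynomial estimator with some nonstochastic bandwidth. We show that its rate exponents, for smooth and for Hölder functions, cannot improve on those of a single fixed bandwidth sequence. We then find how far equivalence must fail. Consider ratio consistent bandwidths that attain the usual rate for smooth functions and come within a factor $\lambda_n$ of the minimax rate on the ball. Measured in standard errors, the smallest gap that can be guaranteed between the two estimators has exact order $\sqrt{\log n/\log\lambda_n}$, provided $\log^2 n\le\lambda_n\le n^\eta$ with $\eta$ below an explicit threshold. The upper bound is attained by a new selector and holds under strong mixing.

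## 1 Introduction

Several papers justify treating a data driven bandwidth as if it were nonstochastic. Let $\{(Y_t,X_t)\}_{t=1}^n$ be stationary with $m(u)=E(Y_t|X_t=u)$, and take the point of estimation to be $0$. The local polynomial estimator of order $p$ is $\hat m(h)=\hat b_0$, where
$$(\hat b_0,\ldots,\hat b_p)=\underset{b_0,\ldots,b_p}{\operatorname{argmin}}\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^pb_jX_t^j\Big)^2K\Big(\frac{X_t}{h}\Big).$$
Let $m^\circ(h)$ be the same expression with $m(X_t)$ in place of $Y_t$. For strong mixing processes and nonstochastic $h_n$, Masry and Fan (1997) show that $\sqrt{nh_n}(\hat m(h_n)-m^\circ(h_n))$ is asymptotically normal.

Extending Boente and Fraiman (1995) and Ziegler (2004), Martins-Filho and Saraiva (2012) consider a stochastic bandwidth that is *ratio consistent*, that is,
$$\hat h_n/h_n-1=o_p(1)\quad\text{for some nonstochastic }h_n.\tag{1}$$
They obtain
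$$\sqrt{nh_n}\Big[\big(\hat m(\hat h_n)-m^\circ(\hat h_n)\big)-\big(\hat m(h_n)-m^\circ(h_n)\big)\Big]=o_p(1).\tag{2}$$
This needs little smoothness of $m$, but the centering $m^\circ(\hat h_n)$ moves with the selected bandwidth. The simulations in that paper examine the uncentered difference $\hat m(\hat h_n)-\hat m(h_n)$. We call
$$\mathcal G_n=\sqrt{nh_n}\big(\hat m(\hat h_n)-\hat m(h_n)\big)$$
the *gap*. When $\mathcal G_n=o_p(1)$, the estimator has the same first order distribution as one with a nonstochastic bandwidth.

If $m$ has $p+1$ continuous derivatives and $h_n$ is of order $n^{-1/(2p+3)}$, then (1) does give $\mathcal G_n=o_p(1)$. Results of this type are due to Krieger and Pickands (1981) for densities, Müller and Stadtmüller (1987) for regression, and Li and Racine (2004) for cross-validation. They take the order of smoothness as known.

When $m$ has an unknown Hölder exponent $\beta$, the bandwidth of Lepski (1990) attains the minimax rate $n^{-\beta/(2\beta+1)}$ up to a power of $\log n$. Under squared error loss such a factor is unavoidable (Lepski, 1990; Brown and Low, 1996; Lepski and Spokoiny, 1997). Low (1997) shows that honest confidence intervals cannot adapt, and Armstrong and Kolesár (2018) adjust critical values for a search over bandwidths. None of these results restricts the gap. The comparison bandwidth $h_n$ may depend on the unknown $m$, no coverage of $m(0)$ is required, and the asymptotics hold $m$ fixed, a setting in which minimax bounds can fail (Brown, Low and Zhao, 1997).

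In this paper we determine how far (2) can be strengthened. Theorem 3.1 shows that uncentered equivalence throughout a Hölder ball rules out any adaptation of the rate exponent, for any estimator. Theorems 3.2 and 3.3 give the exact order of the gap.

As an example, take $p=1$ and IID Gaussian errors. Consider bandwidths in the range specified in Section 2 that satisfy (1) at every function in a Lipschitz ball and give the rate $n^{-2/5}$ at smooth functions.

| Rate required at each function in the ball | Smallest attainable order of the gap |
|---|---|
| $n^{-1/5}$ | $0$ |
| $n^{-c}$, with $1/5<c<1/3$ | $1$ |
| $n^{-1/3}\log^c n$, with $c\ge2$ | $\sqrt{\log n/\log\log n}$ |

In the last row, the usual standard error understates the dispersion of $\hat m(\hat h_n)$ by an unbounded factor at some fixed function, whatever nonstochastic center is used.

Our lower bounds use Baire's theorem, a classical device in the study of superefficiency, together with a path of neighboring distributions. Paths are also used in the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Ours is steered, stage by stage, by the bandwidth itself. Our selector is of Lepski's type. Its analysis differentiates the estimator with respect to the bandwidth, as Martins-Filho and Saraiva (2012) do.

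## 2 Preliminary Results and Assumptions

Fix an integer $p\ge0$ and a number $0<\zeta\le1/(2p+3)$. All bandwidths, stochastic or not, lie in
$$\mathcal H_n=[n^{\zeta-1},n^{-\zeta}].$$
The letter $C$ denotes constants that may change from line to line.

**A1.** The process $\{(Y_t,X_t)\}$ is strictly stationary. Its strong mixing coefficients satisfy $\sum_{l\ge1}l^a\alpha(l)^{1-2/\delta}<\infty$ for some $\delta>2$ and $a>1-2/\delta$.

**A2.** 1. $X_t$ has a density $f$ that is continuous and positive at $0$. 2. For $u,v$ in a neighborhood of $0$ and all $l\ge1$, the density of $(X_1,X_{1+l})$ at $(u,v)$ is at most $C$. So are $E(|Y_1|^\delta|X_1=u)$ and $E(Y_1^2+Y_{1+l}^2|X_1=u,X_{1+l}=v)$.

**A3.** $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

A1 and A2 are mixing and moment conditions of the kind used by Masry and Fan (1997). They impose no smoothness on $m$. The lower bounds are proved in the following submodel, which satisfies A1 and A2 whenever $m$ is bounded near $0$.

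**A4.** $Y_t=m(X_t)+\epsilon_t$, where the $\epsilon_t$ are IID $N(0,1)$ and independent of the regressors. The $X_t$ are IID with a fixed density $f\le1$ that equals $1$ near $0$.

Under A4 we write $P_m$ for the law of the sample.

Let $\pi(z)=(1,z,\ldots,z^p)^\top$ and $e_1=(1,0,\ldots,0)^\top$, and define
$$S_n(h)=\frac1{nh}\sum_{t=1}^n(K\pi\pi^\top)\Big(\frac{X_t}h\Big),\qquad G_n(h)=\frac1{nh}\sum_{t=1}^n(K\pi)\Big(\frac{X_t}h\Big)Y_t.$$
Then $\hat m(h)=e_1^\top S_n(h)^{-1}G_n(h)$, and we put $\hat m(h)=0$ if $S_n(h)$ is singular. The population counterpart is $\bar m(h)=e_1^\top(ES_n(h))^{-1}EG_n(h)$. The standardized slopes of these two curves are
$$D(h)=\sqrt{nh}\,\frac{d\hat m(h)}{d\log h},\qquad d(h)=\sqrt{nh}\,\frac{d\bar m(h)}{d\log h}.$$
We write $\|\cdot\|$ for the norm of $L^2(\mathcal H_n,dh/h)$ and $\|\cdot\|_2$ for that of $L^2(\mathbb R)$.

**Lemma 2.1.** *Suppose A1 and A2 hold. Let $\xi_t=w_0(X_t)+w_1(X_t)Y_t$, where $|w_0|,|w_1|\le\mathbf 1_{[-h,h]}$. Let $\tilde\xi_t$ have the same form with $\tilde h$ in place of $h$. There are $C,\theta>0$ such that, for all sufficiently small $h\le\tilde h$,*
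$$\Big|\operatorname{Cov}\Big(\sum_{t=1}^n\xi_t,\sum_{t=1}^n\tilde\xi_t\Big)\Big|\le Cn\sqrt{h\tilde h}\,(h/\tilde h)^\theta.$$

**Lemma 2.2.** *Suppose A1 through A3 hold, and let $h_n\in\mathcal H_n$ be nonstochastic. With probability tending to one, $\hat m$ is absolutely continuous on $\mathcal H_n$. Moreover:*

1. *The supremum of $|\hat m(h)-\bar m(h)|$ over $h\in\mathcal H_n\cap[h_n/3,3h_n]$ is $O_p((nh_n)^{-1/2})$.*
2. *$D=d+N+R$, where $\|R\|=o_p(1)$, $EN(h)^2\le C$, and $E\big(\int wN\,dh/h\big)^2\le C\|w\|^2$ for every nonstochastic function $w$.*
3. *If $\hat h_n$ satisfies (1), then $\mathcal G_n=\sqrt{nh_n}\big(\bar m(\hat h_n)-\bar m(h_n)\big)+o_p(1)$.*

*Under A4, parts 1 and 2 hold uniformly in $h_n$ and over any uniformly bounded set of functions $m$.*

Part 3 is a version of (2) with the population centering.

Let $S=\int K\pi\pi^\top$, and let $K^*(v)=e_1^\top S^{-1}\pi(v)K(v)$ be the equivalent kernel. It is Lipschitz and integrates to one.

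**Lemma 2.3.** *Under A3, $c_K=\int K^*(v)|v|^{-1/2}dv>0$.*

## 3 Main Results

Fix $\beta,L>0$, and let $q=\lceil\beta\rceil$ and $r_n=n^{-\beta/(2\beta+1)}$. The Hölder ball $\Sigma(\beta,L)$ consists of the functions $m$ on $\mathbb R$ with
$$|m^{(q-1)}(u)-m^{(q-1)}(v)|\le L|u-v|^{\beta-q+1}\quad\text{for all }u,v.$$
Fix $\gamma$ with $\beta/(2\beta+1)<\gamma<1/2$. The following condition says that an estimator $T_n$ does better than $r_n$ at smooth functions:
$$T_n-m(0)=O_p(n^{-\gamma})\quad\text{for each compactly supported }m\in C^\infty.\tag{S}$$
In all the statements below, $m$ is fixed as $n\to\infty$ and no uniformity in $m$ is assumed.

**Theorem 3.1.** *Suppose A3 and A4 hold, and let $T_n$ be any estimator satisfying (S). Suppose that for each $m\in\Sigma(\beta,L)$ there is a nonstochastic $h_n\in\mathcal H_n$, which may depend on $m$, such that*
$$\sqrt{nh_n}\big(T_n-\hat m(h_n)\big)=o_p(1).$$
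*Then for every $\gamma'>\beta(1-2\gamma)$ there is an $m\in\Sigma(\beta,L)$ at which $T_n-m(0)$ is not $O_p(n^{-\gamma'})$.*

If $\beta\ge\zeta$ and $\gamma\le(p+1)/(2p+3)$, the fixed bandwidth $n^{2\gamma-1}$ satisfies (S) and has error $O_p(n^{-\beta(1-2\gamma)})$ on $\Sigma(\beta,L)$. So the exponent in Theorem 3.1 is sharp, and it is attained without using the data to choose the bandwidth.

The fixed bandwidth misses $r_n$ by the factor $n^{\eta^*}$, where
$$\eta^*=\frac{\beta}{2\beta+1}-\beta(1-2\gamma)>0.$$
The next theorem shows what a smaller factor $\lambda_n$ costs. Define
$$\kappa_n=\sqrt{\frac{\log n}{\log\lambda_n}}.$$

**Theorem 3.2.** *Suppose A3 and A4 hold. Let $\lambda_n\to\infty$, with $\lambda_n\le n^\eta$ for some $\eta<\eta^*$. Let $\hat h_n\in\mathcal H_n$ be a stochastic bandwidth such that $T_n=\hat m(\hat h_n)$ satisfies (S) and*
$$T_n-m(0)=O_p(\lambda_nr_n)\quad\text{for each }m\in\Sigma(\beta,L).$$
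*Then there is an $m\in\Sigma(\beta,L)$ at which no nonstochastic $h_n\in\mathcal H_n$ satisfies both (1) and $\mathcal G_n=o_p(\kappa_n)$.*

**Corollary 3.1.** *In Theorem 3.2, suppose also that $\lambda_n=n^{o(1)}$ and that (1) holds at each $m\in\Sigma(\beta,L)$. Then there is an $m\in\Sigma(\beta,L)$ such that, for every nonstochastic sequence $\mu_n$,*
$$\sqrt{n\hat h_n}\big(\hat m(\hat h_n)-\mu_n\big)\quad\text{is not }o_p(\kappa_n).$$
*In particular, this sequence is not bounded in probability for any choice of $\mu_n$.*

The idea of the proof is as follows. We add to $m$ the perturbation $\tau(n|u|)^{-1/2}$, cut off to a window of width about $k$ in $\log|u|$. Inside the window the slope $|d|$ is of order $\tau$. A gap below $\varepsilon\kappa_n$ then lets $\log h_n$ move only about $\varepsilon\kappa_n/\tau$ between neighboring distributions.

Doubling $\tau$ and recentering the window at the current bandwidth takes about $\tau\sqrt k$ such steps. If $k$ is of order $\kappa_n^2$, the bandwidth cannot leave the window in that time. After about $\log\lambda_n$ doublings, $\log h_n$ has moved by only about $\varepsilon\log n$. It now moves so slowly that we can insert a narrow bump at $0$, which the estimator misses.

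We now construct a bandwidth that attains the bound. Put
$$h_L=n^{\zeta-1},\qquad h_U=n^{-1/(2p+3)},\qquad k=4\kappa_n^2,\qquad \ell=\sqrt{\log n},$$
and define
$$\hat W(h)=\int_{h_L}^h\Big(\frac g{h_U}\Big)^{1/k}\sqrt{\ell^2+D(g)^2}\;\frac{dg}g,\qquad \hat h_n=\max\{h\in[h_L,h_U]:\hat W(h)\le2\ell k\}.\tag{3}$$
If $S_n$ is singular somewhere on $[h_L,h_U]$, put $\hat h_n=h_U$. The rule increases the bandwidth until a weighted arc length of the curve $h\mapsto\hat m(h)$ reaches a threshold. It uses no knowledge of $\beta$, $f$ or the mixing coefficients.

**Theorem 3.3.** *Suppose A1 through A3 hold, $\log^2n\le\lambda_n\le n$, and $\hat h_n$ is given by (3).*

1. *There is a nonstochastic $h_n\in\mathcal H_n$ such that*
$$\log(\hat h_n/h_n)=O_p\big((\log\lambda_n)^{-1/2}\big)\qquad\text{and}\qquad\mathcal G_n=O_p(\kappa_n).$$
2. *Suppose $|m(u)-P(u)|\le C|u|^\beta$ near $0$ for a polynomial $P$ of degree at most $p$. If $\zeta\le\beta<p+1$, then $\hat m(\hat h_n)-m(0)=O_p(\lambda_nr_n)$. If $\beta=p+1$, then $\hat m(\hat h_n)-m(0)=O_p(n^{-(p+1)/(2p+3)})$.*

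Take $\zeta\le\beta<p+1$, $\gamma=(p+1)/(2p+3)$ and $\log^2n\le\lambda_n\le n^\eta$ with $\eta<\eta^*$. Under A3 and A4, the bandwidth (3) meets all the hypotheses of Theorem 3.2 and satisfies (1) at every $m\in\Sigma(\beta,L)$. Hence $\kappa_n$ is the exact order of the smallest gap that can be guaranteed throughout $\Sigma(\beta,L)$. By Lemma 2.2.1, the same bandwidth also attains the order in Corollary 3.1, with $\mu_n=\bar m(h_n)$.

## 4 Final Remarks

Theorem 3.3 shows that condition (1) is compatible with adaptation up to logarithmic factors, and that it can be guaranteed with no smoothness of $m$. For such bandwidths, however, Corollary 3.1 shows that the stochastic centering in (2) cannot be replaced by any nonstochastic one. This remains so for $p<\beta<p+1$, where $m$ has the $p$ derivatives assumed by Martins-Filho and Saraiva (2012).

Our results have some limits. The unfavorable function depends on the procedure and is not explicit, and the failure may occur only along a subsequence of sample sizes. We determine the order of the gap but not its constant. For $\lambda_n$ of smaller order than $\log^2n$, Theorem 3.2 still applies, but we do not claim that its bound is attained.

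## Appendix: Proofs

**Proof of Lemma 2.1:** Put $s=1-2/\delta$ and $g=\sqrt{h\tilde h}$. By A2, the covariance of $\xi_t$ and $\tilde\xi_{t'}$ is at most $Ch$ in absolute value when $t=t'$, and at most $Cg^2$ otherwise.

Davydov's inequality (Doukhan, 1994) bounds the absolute covariance at lag $l$ by $8\alpha(l)^s$ times the product of the $L^\delta$ norms. This gives the further bound $C\alpha(l)^sg^{2/\delta}$. Splitting the sum over lags at $l_0=g^{-(1+s)/(1+a)}$ and using A1,
$$\frac1{ng}\Big|\operatorname{Cov}\Big(\sum\xi_t,\sum\tilde\xi_t\Big)\Big|\le C\Big(\sqrt{h/\tilde h}+l_0g+l_0^{-a}g^{-s}\Big)\le C\Big(\sqrt{h/\tilde h}+g^{(a-s)/(1+a)}\Big).$$
Since $g\le\sqrt{h/\tilde h}$, the claim holds with $\theta=(a-s)/(2+2a)$. $\square$

**Proof of Lemma 2.2:** A dot denotes differentiation with respect to $\log h$. Let $V_n=(S_n,G_n)$, $V=EV_n$ and $Z=V_n-V$.

Since $K$ is Lipschitz, $V_n$ and $V$ are absolutely continuous and $\dot V=E\dot V_n$. Every entry of $V_n(h)$ and of $\dot V_n(h)$ is a constant times $(nh)^{-1}\sum_t\xi_t$, with $\xi_t$ as in Lemma 2.1. Hence $V$ and $\dot V$ are bounded, and
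$$E|Z(h)|^2+E|\dot Z(h)|^2\le C/(nh).$$
On an interval $[g,2g]$ we have $\sup|Z|^2\le2|Z(g)|^2+2\int_g^{2g}|\dot Z|^2dh/h$. Therefore
$$E\sup_{[g,2g]}|Z|^2\le C/(ng).\tag{4}$$
Summing over dyadic intervals gives
$$\sup_{\mathcal H_n}\sqrt{nh}\,|Z|^2=O_p(n^{-\zeta/2}),\qquad\int_{\mathcal H_n}\sqrt{nh}\,\big(|Z|^2+|\dot Z|^2\big)\frac{dh}h=O_p(n^{-\zeta/2}).\tag{5}$$

Write $\hat m=\Gamma(V_n)$ and $\bar m=\Gamma(V)$, where $\Gamma(M,G)=e_1^\top M^{-1}G$. Uniformly on $\mathcal H_n$, $ES_n(h)\to f(0)S$, which is positive definite. By (5), with probability tending to one, all the $V(h)$ and $V_n(h)$ lie in a fixed convex set on which $\Gamma$ has bounded derivatives up to order three. This gives absolute continuity of $\hat m$. With (4), it also gives part 1.

For part 2, expand $\nabla\Gamma(V_n)\cdot\dot V_n$ around $(V,\dot V)$. We obtain $D=d+N+R$ with
$$N=\sqrt{nh}\,\big(\nabla\Gamma(V)\cdot\dot Z+\dot V\cdot\nabla^2\Gamma(V)Z\big),\qquad|R|\le C\sqrt{nh}\,|Z|\big(|Z|+|\dot Z|\big).$$
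By (5), $\|R\|^2=O_p(n^{-\zeta})$. By Lemma 2.1, $|EN(h)N(\tilde h)|\le Ce^{-\theta|\log(h/\tilde h)|}$. This kernel is integrable in $\log(h/\tilde h)$, so Young's inequality gives the bound on $\int wN\,dh/h$.

For any $h,\tilde h\in\mathcal H_n$,
$$\sqrt{nh}\,\big[(\hat m-\bar m)(\tilde h)-(\hat m-\bar m)(h)\big]=\int_h^{\tilde h}\sqrt{h/g}\;(N+R)(g)\frac{dg}g.\tag{6}$$
Take $h=h_n$ and $\tilde h=\hat h_n$. The integral of $(N+R)^2$ over $\mathcal H_n\cap[h_n/3,3h_n]$ is $O_p(1)$. By the Cauchy–Schwarz inequality, (6) is $|\log(\hat h_n/h_n)|^{1/2}O_p(1)$, which proves part 3.

All constants depend only on $p$, $K$, $f$ and the bounds in A1 and A2. This gives the uniformity. $\square$

**Proof of Lemma 2.3:** We have $c_K=P(0)$, where $P$ is the unique polynomial of degree at most $p$ such that
$$\int\big(|v|^{-1/2}-P(v)\big)v^jK(v)dv=0,\qquad j=0,\ldots,p.$$
By symmetry, $P(v)=Q(v^2)$ with $\deg Q\le i=\lfloor p/2\rfloor$.

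Put $F(y)=y^{-1/4}$. The function $F-Q$ is analytic on $(0,\infty)$ and not identically zero. It is orthogonal to all polynomials of degree at most $i$ with respect to an absolutely continuous probability measure. It must therefore change sign at least $i+1$ times. Otherwise its product with a suitable polynomial of degree at most $i$ would have constant sign and zero integral.

So $Q$ interpolates $F$ at distinct points $y_0,\ldots,y_i>0$, and Newton's formula gives
$$Q(0)=\sum_{j=0}^iF[y_0,\ldots,y_j]\prod_{l<j}(-y_l).$$
The divided difference $F[y_0,\ldots,y_j]$ has the sign of $F^{(j)}$, which is $(-1)^j$. Every term is therefore positive. $\square$

**Proof of Theorems 3.1 and 3.2:** We prove both by contradiction. In Theorem 3.1 we may assume that $\gamma'<\beta/(2\beta+1)$. We then put $\eta=\beta/(2\beta+1)-\gamma'<\eta^*$ and $\lambda_n=n^\eta$, so that $\kappa_n$ is constant.

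In both cases, then, we suppose that at each $m\in\Sigma(\beta,L)$,
$$T_n-m(0)=O_p(\lambda_nr_n),\qquad\sqrt{nh_n}\big(T_n-\hat m(h_n)\big)=o_p(\kappa_n)\tag{7}$$
for some nonstochastic $h_n\in\mathcal H_n$. For Theorem 3.2 we also suppose (1). Note that $\kappa_n\ge1$ and $\kappa_n^2=o(\log n)$.

*Step 1: Notation.* Let $L'=(\beta-q+1)L/2$. Let $\mathcal M_0$ be the set of $C^\infty$ functions that vanish outside $[-1,1]$, are constant near $0$, and satisfy
$$|m^{(q)}(u)|\le L'|u|^{\beta-q}\quad\text{for }u\ne0.$$
Integrating this bound shows that $\mathcal M_0\subset\Sigma(\beta,L)$. Let $\mathcal M$ be the closure of $\mathcal M_0$ in the uniform norm. It is complete and uniformly bounded. By the Arzelà–Ascoli theorem it is contained in $\Sigma(\beta,L)$.

Choose $\iota>0$ with $(1+\iota)\eta<\eta^*$, and put $\nu=(\eta^*-(1+\iota)\eta)/(3\beta)$. Fix a $C^\infty$ function $0\le\phi\le1$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $c_0=L'/\sup|\phi^{(q)}|$, and define
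$$g_n=(\lambda_n^{1+\iota}r_n)^{1/\beta},\qquad b_n=c_0g_n^\beta,\qquad B(u)=b_n\phi(u/g_n),\qquad\tau^*=b_n\sqrt{ng_n}.$$
Then $|B^{(q)}(u)|\le L'|u|^{\beta-q}$, and
$$g_n\le n^{2\gamma-1-3\nu},\qquad\lambda_nr_n=o(b_n),\qquad\tau^*=c_0\lambda_n^{(1+\iota)(1+1/(2\beta))}\to\infty.\tag{8}$$

We will choose constants $\tau_0$, $k_0$ and $\varepsilon$, in this order, and then let $n\to\infty$. None of these constants depends on $n$ or on the set $U$ of Step 2.

*Step 2: Local uniformity.* For $h\in\mathcal H_n$ define the event
$$\mathcal E(h)=\{\sqrt{nh}\,|T_n-\hat m(h)|\le\varepsilon\kappa_n\}.$$
For Theorem 3.2, add the requirement $|\log(\hat h_n/h)|\le1/2$ to this event. Let $F_j$ be the set of $m\in\mathcal M$ such that, for all $n\ge j$,
$$\sup_{h\in\mathcal H_n}P_m(\mathcal E(h))\ge1-\varepsilon,\qquad P_m\big(|T_n-m(0)|\le b_n/4\big)\ge1-\varepsilon.\tag{9}$$
For fixed $n$, the map $m\mapsto P_m$ is continuous in total variation. So the first quantity in (9) is continuous in $m$, the second is upper semicontinuous, and $F_j$ is closed.

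By (7) and (8), together with (1) in the case of Theorem 3.2, the sets $F_j$ cover $\mathcal M$. By Baire's theorem, one of them contains a nonempty open subset $U$ of $\mathcal M$. Fix $m_*\in U\cap\mathcal M_0$.

Say that $h$ is *attached* to $m$ if $P_m(\mathcal E(h))\ge1-2\varepsilon$. For large $n$, every $m\in U$ has an attached bandwidth.

We record one standard fact. Let $\omega=\int(K^*)^2$. Given the regressors, $\hat m(h)$ is normal, and
$$nh\operatorname{Var}\big(\hat m(h)\,|\,X_1,\ldots,X_n\big)=\omega+o_p(1)\tag{10}$$
uniformly over nonstochastic $h\in\mathcal H_n$. Indeed, when $S_n$ is invertible, the left side is $e_1^\top S_n^{-1}\tilde S_nS_n^{-1}e_1$, where $\tilde S_n$ is $S_n$ with $K^2$ in place of $K$. Lemma 2.1 applies to the entries of both matrices.

Let $h_n^0$ be the sequence in (7) for $m_*$. It is attached to $m_*$ for large $n$. At $m_*$ we have $\sqrt{nh_n^0}\,(T_n-\hat m(h_n^0))=o_p(1)$. For Theorem 3.1 this is the hypothesis. For Theorem 3.2 it follows from Lemma 2.2.3, because $\bar m_*$ is constant on $\mathcal H_n$ for large $n$.

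By (10), $\sqrt{nh_n^0}\,(T_n-m_*(0))\stackrel d\to N(0,\omega)$. Condition (S) now forces $h_n^0\ge cn^{2\gamma-1}$ for some $c>0$. By (8), for large $n$,
$$h_n^0\ge n^{2\nu}g_n.\tag{11}$$

*Step 3: One step.* Call $m,\tilde m\in U$ *neighbors* if $n\|m-\tilde m\|_2^2\le1$ and $\sup|m-\tilde m|\le1$. Let $h$ and $\tilde h$ be attached to them, and put $\Delta=|\log(h/\tilde h)|$. We claim that, for small $\varepsilon$ and large $n$,
$$\Delta\le1\qquad\text{and}\qquad\sqrt{nh}\,|\bar m(h)-\bar m(\tilde h)|\le4\varepsilon\kappa_n+C_1\Delta.\tag{12}$$
Here $\bar m$ is computed under $m$, and $C_1$ does not depend on $\varepsilon$ or $U$.

The second moment of $dP_m/dP_{\tilde m}$ under $P_{\tilde m}$ is
$$\big(Ee^{(m-\tilde m)^2(X_1)}\big)^n\le\big(1+2\|m-\tilde m\|_2^2\big)^n\le e^2.$$
By the Cauchy–Schwarz inequality, for small $\varepsilon$,
$$P_m\big(\mathcal E(h)\cap\mathcal E(\tilde h)\big)\ge1-2\varepsilon-e\sqrt{2\varepsilon}\ge0.9.\tag{13}$$
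For Theorem 3.2 this gives $\Delta\le1$ at once.

For Theorem 3.1, suppose $\Delta>1$ and let $g=\min(h,\tilde h)$. Given the regressors, $\hat m(h)-\hat m(\tilde h)$ is normal. Its standard deviation is at least the difference of the two standard deviations. By (10), this exceeds $\frac13\sqrt{\omega/(ng)}$ with probability tending to one. Hence
$$P_m\big(|\hat m(h)-\hat m(\tilde h)|\le2\varepsilon\kappa_n(ng)^{-1/2}\big)\le C\varepsilon\kappa_n+o(1).$$
Since $\kappa_n$ is constant in this case, this contradicts (13) for small $\varepsilon$.

Thus $\Delta\le1$ in both cases. On the event in (13), $\sqrt{nh}\,|\hat m(h)-\hat m(\tilde h)|\le3\varepsilon\kappa_n$. By Lemma 2.2.2 and Markov's inequality, the right side of (6) is at most $C_1\Delta+\varepsilon$ in absolute value with $P_m$-probability at least $0.9$. The two events intersect, and (12) follows.

*Step 4: The perturbations.* In the rest of this proof, $k=k_0\kappa_n^2$, so that $k=o(\log n)$. Fix a $C^\infty$ function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
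$$\psi_y(u)=(n|u|)^{-1/2}\chi\Big(\frac{\log|u|-y}{k}\Big),\qquad\psi_y(0)=0.$$
Then
$$\sqrt n\,\|\psi_y\|_2\le3\sqrt k,\qquad\sqrt n\,\|B\|_2\le\sqrt2\,\tau^*.\tag{14}$$

Under A4 and for large $n$, $\bar m(h)=\int K^*(v)m(hv)dv$ on $\mathcal H_n$. So $\bar m$ and $d=d_m$ are linear in $m$. We have $\bar\psi_y(h)=(nh)^{-1/2}I(\log h-y)$, where
$$I(z)=\int K^*(v)|v|^{-1/2}\chi\Big(\frac{\log|v|+z}k\Big)dv.$$
If $|z|\le3k/4$, the last factor equals $1$ for $e^{-k/4}\le|v|\le1$. Hence $I(z)=c_K+O(e^{-k/8})$ and $I'(z)=O(e^{-k/8})$. Also $d_{\psi_y}=I'-I/2$.

Put $\tau_0=\max(1,20C_1/c_K)$. By Lemma 2.3 we can choose $k_0\ge(16\tau_0)^2$ so large that
$$d_{\psi_y}(h)\le-c_K/4\qquad\text{whenever }|\log h-y|\le3k/4.\tag{15}$$
In addition, $|\bar\psi_y(h)|\le C(nh)^{-1/2}$ for all $h$. Since $K^*$ is Lipschitz,
$$|\bar B(h)|\le Cb_ng_n/h,\qquad|d_B(h)|\le C\tau^*\sqrt{g_n/h}.\tag{16}$$

Consider functions of the form
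$$m=m_*+\tau\psi_y+\tilde\tau\psi_{\tilde y}+sB,\tag{17}$$
where $\tau,\tilde\tau\ge0$, $\tau+\tilde\tau\le2\tau^*$, $0\le s\le1$ and $e^y,e^{\tilde y}\in[n^\nu g_n,n^{-\zeta}]$. We show that for large $n$ they all lie in $U$.

Since $k=o(\log n)$, the functions $\psi_y$ and $\psi_{\tilde y}$ are supported in $n^{\nu/2}g_n\le|u|\le n^{-\zeta/2}$. On this set $m_*$ is constant and $B$ vanishes. Moreover, on this set,
$$\tau^*|\psi_y^{(q)}(u)|\le C\tau^*n^{-1/2}|u|^{-q-1/2}=Cc_0|u|^{\beta-q}(g_n/|u|)^{\beta+1/2}=o\big(|u|^{\beta-q}\big).$$
The function $m_*$ is also constant on the support of $B$. Thus $m\in\mathcal M_0$. Finally, $\sup|m-m_*|\le Cb_n\to0$, so $m\in U$.

*Step 5: The path.* Put $\tau_j=2^j\tau_0$, and let $J$ be the first index with $\tau_J\ge\tau^*$. By (8), for large $n$ we have $\tau_J\le2\tau^*$ and $k(J+1)\le C_2\log n$, where $C_2$ does not depend on $\varepsilon$.

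Put $\vartheta=800\varepsilon/c_K$. Choose $\varepsilon$ small enough for Step 3, with $\varepsilon\le0.1$, $\vartheta\le1/4$ and $\vartheta C_2\le\nu/2$.

The path consists of stages $0,\ldots,J+1$. Each stage is a line segment divided into equal steps between neighbors. At each new function we select an attached bandwidth. We start at $m_*$ with $y_0=\log h_n^0$.

We show by induction along the path that the log bandwidth moves by at most $k/4$ during stage $0$, and by at most $\vartheta k$ during each later stage. These bounds keep the total displacement, allowing for one further step, below
$$k/4+\vartheta k(J+1)+1\le\nu\log n.$$
By (11), every bandwidth met is then at least $n^\nu g_n$. So every function used has the form (17) and lies in $U$.

Stage $0$ goes from $m_*$ to $m_*+\tau_0\psi_{y_0}$. By (14) it takes at most $4\tau_0\sqrt k\le k/4$ steps. By (12), each step moves the log bandwidth by at most $1$.

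Now suppose that stage $j\le J$ has ended at $m_*+\tau_j\psi_{y_j}$ with log bandwidth $y_{j+1}$, where $|y_{j+1}-y_j|\le k/4$. Stage $j+1$ goes to
$$m_*+\tau_{j+1}\psi_{y_{j+1}}\quad\text{if }j<J,\qquad\qquad m_*+\tau_J\psi_{y_J}+B\quad\text{if }j=J.$$
By (14) it takes at most $10\tau_j\sqrt k$ steps. Every function $m$ on the segment has the form (17), with centers $y_j$ and $y_{j+1}$ and with $\tau+\tilde\tau\ge\tau_j$. Also $s=0$ unless $j=J$.

Suppose the current log bandwidth is within $k/4$ of $y_{j+1}$. By (12) the next one is within $k/4+1$ of $y_{j+1}$. So every value between the two is within $3k/4$ of both centers, and (15) applies. When $j=J$, (16) gives $|d_B|\le C\tau_Jn^{-\nu/2}$ there.

Thus $d_m\le-c_K\tau_j/5$ between the two bandwidths $h$ and $\tilde h$, and
$$\sqrt{nh}\,|\bar m(h)-\bar m(\tilde h)|=\Big|\int_h^{\tilde h}\sqrt{h/g}\;d_m(g)\frac{dg}g\Big|\ge\frac{c_K\tau_j}{10}\Delta.$$
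Since $C_1\le c_K\tau_j/20$, comparison with (12) gives
$$\Delta\le\frac{80\varepsilon\kappa_n}{c_K\tau_j}.$$
Summed over at most $10\tau_j\sqrt k$ steps, these bounds total at most $\vartheta\kappa_n\sqrt k\le\vartheta k\le k/4$. So the log bandwidth stays within $k/4$ of $y_{j+1}$ throughout the stage, and the induction is complete.

*Step 6: The contradiction.* The path ends at $m=m_*+\tau_J\psi_{y_J}+B\in U$, with an attached bandwidth $h\ge n^\nu g_n$. We have $m(0)=m_*(0)+b_n$. On the other hand,
$$\tau^*(nh)^{-1/2}=b_n\sqrt{g_n/h}\le b_nn^{-\nu/2},$$
so (16) and the bound on $\bar\psi_y$ give $\bar m(h)=m_*(0)+o(b_n)$.

By Lemma 2.2.1 and the definition of an attached bandwidth, with $P_m$-probability at least $1/2$,
$$|T_n-\bar m(h)|\le C\kappa_n(nh)^{-1/2}=o(b_n).$$
Hence $P_m(|T_n-m(0)|\ge b_n/2)\ge1/2$ for large $n$. This contradicts (9). $\square$

**Proof of Corollary 3.1:** Here $\kappa_n\to\infty$. Take the function $m$ given by Theorem 3.2, and let $h_n\in\mathcal H_n$ satisfy (1). Suppose the displayed sequence is $o_p(\kappa_n)$ for some $\mu_n$. By Lemma 2.2.1,
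$$\sqrt{nh_n}\big(\bar m(\hat h_n)-\mu_n\big)=o_p(\kappa_n).$$
So there are $\varepsilon_n\to0$ such that, for large $n$, the event
$$\big\{|\log(\hat h_n/h_n)|\le\varepsilon_n,\ \ \sqrt{nh_n}\,|\bar m(\hat h_n)-\mu_n|\le\varepsilon_n\kappa_n\big\}$$
has positive probability. Let $\tilde h_n$ be any one value taken by $\hat h_n$ on this event.

The sequence $\tilde h_n$ is nonstochastic and satisfies (1). By Lemma 2.2.1, $\sqrt{nh_n}(\hat m(\tilde h_n)-\mu_n)=o_p(\kappa_n)$. The gap relative to $\tilde h_n$ is therefore $o_p(\kappa_n)$, contrary to the choice of $m$. $\square$

**Proof of Theorem 3.3:** Now $k=4\log n/\log\lambda_n$. Thus $k\ge4$ and $\sqrt k/\ell=2(\log\lambda_n)^{-1/2}\to0$. We work on the event, of probability tending to one, on which $S_n$ is invertible throughout $\mathcal H_n$.

Let $\rho(z)=\sqrt{\ell^2+z^2}$. Then
$$\max(\ell,|z|)\le\rho(z)\le\ell+|z|,\qquad|\rho'|\le1,\qquad0\le\rho''\le1/\ell.$$
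Define the nonstochastic $W$ and $h_n$ by (3), with $d$ in place of $D$.

*Part 1.* Let $w(g)=(g/h_n)^{1/k}\mathbf 1(h_L\le g\le h_n)$. Then $w\le1$, $\|w\|^2\le k/2$ and $\int w\,dg/g\le k$. By Taylor's formula and Lemma 2.2.2,
$$\Big(\frac{h_U}{h_n}\Big)^{1/k}|\hat W(h_n)-W(h_n)|\le\Big|\int w\rho'(d)N\frac{dg}g\Big|+\|w\|\|R\|+\frac1\ell\int w\,(N^2+R^2)\frac{dg}g.$$
The function $w\rho'(d)$ is nonstochastic. So the right side is $O_p(\sqrt k+k/\ell)$, and
$$(h_U/h_n)^{1/k}|\hat W(h_n)-W(h_n)|=O_p(\sqrt k).\tag{18}$$

Both $W$ and $\hat W$ are continuous and strictly increasing.

- If $\hat h_n>h_n$, then $\hat W(h_n)\le\hat W(\hat h_n)\le2\ell k=W(h_n)$.
- If $\hat h_n<h_n$, then $W(h_n)\le2\ell k=\hat W(\hat h_n)\le\hat W(h_n)$.

In either case $|\hat W(\hat h_n)-\hat W(h_n)|\le|\hat W(h_n)-W(h_n)|$. By (18),
$$\Big|\int_{h_n}^{\hat h_n}(g/h_n)^{1/k}\rho(D(g))\frac{dg}g\Big|=O_p(\sqrt k).\tag{19}$$

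Using $\rho\ge\ell$ in (19) gives $k\,|(\hat h_n/h_n)^{1/k}-1|=O_p(\sqrt k/\ell)$. This tends to zero and $k\ge1$, so
$$\log(\hat h_n/h_n)=O_p(\sqrt k/\ell)=O_p\big((\log\lambda_n)^{-1/2}\big).$$
In particular, $g/h_n\to1$ in probability uniformly over the range of integration in (19). Using $\rho(D)\ge|D|$ there gives
$$|\mathcal G_n|\le\Big|\int_{h_n}^{\hat h_n}\sqrt{h_n/g}\;|D(g)|\frac{dg}g\Big|=O_p(\sqrt k)=O_p(\kappa_n).$$

*Part 2.* The population fit reproduces polynomials of degree at most $p$, and $P(0)=m(0)$. Therefore
$$\bar m(h)-m(0)=e_1^\top(ES_n(h))^{-1}\frac1h\int(K\pi)(u/h)\,\big(m(u)-P(u)\big)f(u)\,du.$$
Since $K\pi$ is Lipschitz, this expression and its derivative in $\log h$ are both $O(h^\beta)$.

Put $h^*=n^{-1/(2\beta+1)}$. For $\zeta\le\beta\le p+1$ and large $n$, it lies in $[2h_L,h_U]$. We have $|d(h)|\le C(h/h^*)^{\beta+1/2}$, and so
$$W(h^*)\le\ell k+C.\tag{20}$$
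Hence $h_n\ge h^*$ for large $n$.

Suppose first that $\beta=p+1$. Then $h_n=h^*=h_U$. By (18) and (20), $\hat W(h_U)\le\ell k+O_p(\sqrt k)$, so $\hat h_n=h_U$ with probability tending to one. Lemma 2.2.1 and the bias bound give the stated rate.

Now suppose that $\beta<p+1$, and put $g=h^*/2$. By part 1, $\hat h_n\ge g$ with probability tending to one. On that event,
$$|\hat m(\hat h_n)-\hat m(g)|\le\int_g^{\hat h_n}\frac{|D(v)|}{\sqrt{nv}}\frac{dv}v\le\frac{(h_U/g)^{1/k}}{\sqrt{ng}}\,\hat W(\hat h_n)\le C\,n^{1/k}\ell k\,r_n.$$
Here $n^{1/k}=\lambda_n^{1/4}$, and $\ell k\le(\log n)^{3/2}\le\lambda_n^{3/4}$ for large $n$. So the right side is $O(\lambda_nr_n)$. Finally, $\hat m(g)-m(0)=O_p(r_n)$ by Lemma 2.2.1 and the bias bound. $\square$
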